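\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\pl}{\underline{p}}
\newcommand{\pu}{\overline{p}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{On the Stability of Multi-Equilibrium Switched Affine DAEs:
Elementary Proofs via Distance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Power grids that supply AI data centers can be described by switched affine
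differential-algebraic equations (DAEs) whose modes have different equilibria.
For finitely many index-one modes satisfying quadratic Lyapunov inequalities,
Shenoy et al.\ proved that the set formed by the equilibria and their
transition orbits is semi-globally practically asymptotically stable as the
dwell time $\tau_d$ grows. Their proof passes through $\Omega$-limit sets and
the robustness theory of hybrid inclusions. We replace it by a direct
computation with one closed-form Lyapunov function: the distance to the
transition orbits, plus a multiple of the timer times the distance to the
active equilibrium. Under the same hypotheses, this gives a global estimate,
an explicit dwell-time threshold, and a residual $O(\tau_d^{-1/2})$. We also
give short proofs of their other two theorems, with unchanged hypotheses and
no loss in the constants: a $\mathcal{KL}$ bound under a sufficiently large
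average dwell time, and recurrence under independent, identically distributed
switching that satisfies a mean-square contraction condition.
\end{abstract}

\begin{IEEEkeywords}
Switched systems, differential-algebraic equations, multiple equilibria,
practical stability, recurrence.
\end{IEEEkeywords}

\section{Introduction}
The power drawn by an AI data center changes abruptly whenever its processors
enter a new phase of computation. Each change moves both the operating point of
the surrounding grid and the algebraic constraints that express power balance.
Shenoy, Ajeyemi, Abdelgalil, Cavraro, Dall'Anese, and Poveda~\cite{source}
model this situation by a switched affine differential-algebraic equation (DAE)
and prove three theorems. The first bounds the distance to the active
equilibrium under average dwell-time switching. The second, which has the most
involved proof, locates the long-run behavior under slow switching: solutions
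approach a small neighborhood of a set $\cA$ made of the equilibria and the
transition orbits. The third gives recurrence under random switching.

Boundedness of switched systems with several equilibria has been studied with
multiple Lyapunov functions, for instance in~\cite{veer,dellarossa}. The finer
description by an $\Omega$-limit set is due to Baradaran and
Teel~\cite{baradaran}. It was made explicit for affine differential equations
in~\cite{abdelgalil} and carried over to DAEs in~\cite{source}. In that
approach one freezes the dwell-time timer, identifies the $\Omega$-limit set of
the frozen system with a union of intersections of reachable sets, and computes
those intersections. Two general theorems then finish the argument, one on the
stability of $\Omega$-limit sets and one on the robustness of asymptotic
stability~\cite[Cor.~7.7, Thm.~7.21]{goebel}. This route also accommodates
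small perturbations, but it does not say how slow the switching must be.

The purpose of this paper is to prove the theorems of~\cite{source} directly,
for the same finite families of index-one modes and under the same Lyapunov
inequalities. The contributions are as follows:
\begin{enumerate}
\item We prove the slow-switching theorem \cite[Thm.~2]{source} with the
two-term Lyapunov function~\eqref{eq:W}. The proof uses no auxiliary system,
limit set, or robustness theorem. Its conclusion is global and has explicit
constants.
\item We prove the average dwell-time bound \cite[Thm.~1]{source} from the
triangle inequality and the monotonicity of one scalar quantity. The residual
is no larger than the original one.
\item We prove the recurrence theorem \cite[Thm.~3]{source} from the maximal
inequality for nonnegative supermartingales, in place of the Lagrange--Foster
theorem of~\cite{teel}. We obtain an exponential tail bound and a radius at
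most $e^{-\mu/2}$ times the original one, where $\mu>0$ is the parameter in
the hypotheses.
\end{enumerate}

Several ingredients are borrowed. The model and the set $\cA$ come
from~\cite{source,abdelgalil,baradaran}. The distance to an invariant set,
measured in a contracting norm, serves as a Lyapunov function for arbitrarily
switched affine systems in \cite[Prop.~2]{dellarossa}. The functions behind
items 2 and 3 are the square roots of those in~\cite{source}, and their
exponential timer weights are standard~\cite{hespanha,goebel}. Passing from a
geometric drift condition to a tail bound on hitting times is
classical~\cite[Ch.~15]{meyn}. The step that we have not found in earlier work
is the coupling of two distances through the timer in~\eqref{eq:W}.

Section~\ref{sec:prelim} fixes terminology, and Section~\ref{sec:model}
recalls the model. Sections~\ref{sec:train} and~\ref{sec:inf} state the
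deterministic and stochastic results, and Section~\ref{sec:concl} concludes.
The appendices contain the proofs.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
The Euclidean norm and its induced matrix norm are written $|\cdot|$, and
$|x|_{\cA}$ is the Euclidean distance from $x$ to $\cA$. A superscript $+$
marks a value just after a jump. Class $\mathcal K$ consists of the continuous,
strictly increasing functions on $\R_{\ge0}$ that vanish at zero. We write
$\beta\in\mathcal{KL}$ when $\beta$ is of class $\mathcal K$ in its first
argument, and is nonincreasing with limit zero in its second.

\subsection{Deterministic and Stochastic Hybrid Systems}
A hybrid system flows in a set $C$ and jumps from a set $D$. As
in~\cite{goebel}, a solution $x(t,j)$ is indexed by the elapsed time $t$ and
the number of jumps $j$. It is locally absolutely continuous in $t$ and obeys
the flow inclusion almost everywhere. Differential inequalities below are also
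meant almost everywhere. Solutions need not be complete.

In the stochastic case~\cite{teel}, the $j$th jump uses the $j$th term of an
independent, identically distributed (i.i.d.) sequence $v_1,v_2,\dots$. Let
$\cF_j$ be the $\sigma$-field generated by $v_1,\dots,v_j$, with $\cF_0$
trivial. A \emph{random solution} obeys the dynamics along each sample path and
is causal: the part of its graph with jump index at most $j$ is
$\cF_j$-measurable.

\begin{defn}
A set $\cA$ is \emph{semi-globally practically asymptotically stable} (SGPAS)
as $1/\tau_d\to0^+$ if some $\beta\in\mathcal{KL}$ has the following property.
Given $\delta,\nu>0$, for all sufficiently large $\tau_d$, every solution with
$|x(0,0)|_{\cA}\le\delta$ obeys
$|x(t,j)|_{\cA}\le\beta(|x(0,0)|_{\cA},t+j)+\nu$ on $\dom x$.
\end{defn}

\begin{defn}
A sample path $y$ \emph{avoids $\cO$ up to time $s$} if $\dom y$ contains a
point with $t+j\ge s$, and $y(t,j)\notin\cO$ whenever $t+j\le s$. A relatively
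open set $\cO$ is \emph{uniformly globally recurrent} (UGR) if the probability
of this event tends to zero as $s\to\infty$, uniformly over the random
solutions starting in any given bounded set.
\end{defn}

\section{Switched Affine DAE Model}\label{sec:model}
We work with the general model of~\cite{source},
\begin{equation}\label{eq:dae}
E_q\dot\xi=A_q\xi+b_q,\qquad \xi\in\R^n,\quad q\in\cQ:=\{1,\dots,l\}.
\end{equation}
In the application, $\xi$ collects the grid variables and $q$ is the
computational phase. The following condition restates
\cite[Assumptions~2 and~3]{source}.

\begin{assump}\label{as:reg}
Every $A_q$ is invertible, and every pair $(E_q,A_q)$ is regular of index at
most one. That is, its quasi-Weierstrass form~\cite{berger} reads
\[
S_qE_qT_q=\diag(I,0),\qquad S_qA_qT_q=\diag(J_q,I),
\]
with $S_q$ and $T_q$ invertible.
\end{assump}

Define
\begin{gather*}
L_q:=T_q\diag(I,0)T_q^{-1},\quad
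\Pi_q^{\rm diff}:=T_q\diag(I,0)S_q,\\
d_q:=-T_q\diag(0,I)S_qb_q,\quad \cV_q:=\operatorname{range}L_q .
\end{gather*}
The \emph{consistency projector} $\Pi_q(\xi):=L_q\xi+d_q$ maps $\R^n$ onto the
\emph{consistency set} $\cC_q:=\cV_q+d_q$. In mode $q$ the state moves in
$\cC_q$ according to $\dot\xi=\Pi_q^{\rm diff}(A_q\xi+b_q)$. A switch to mode
$r$ resets it to $\Pi_r(\xi)$.

The equilibrium of mode $q$ is $\xi_q^*:=-A_q^{-1}b_q$. Multiplying
$A_q\xi_q^*+b_q=0$ by $T_q\diag(0,I)S_q$ gives $(I-L_q)\xi_q^*=d_q$, and hence
$\cC_q=\xi_q^*+\cV_q$. Throughout the paper,
\[
z:=\xi-\xi_q^*\in\cV_q
\]
is the deviation from the active equilibrium. During flows and at a switch from
$q$ to $r$, respectively,
\begin{equation}\label{eq:z}
\dot z=B_qz,\qquad z^+=L_rz+\Delta_{q,r}.
\end{equation}
Here $B_q:=\Pi_q^{\rm diff}A_q$ has range in $\cV_q$, and
$\Delta_{q,r}:=\Pi_r(\xi_q^*)-\xi_r^*\in\cV_r$, with $\Delta_{q,q}=0$. The
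solution of mode $q$ from $\xi\in\cC_q$ is therefore
\begin{equation}\label{eq:theta}
\Theta_q^t(\xi)=\xi_q^*+e^{B_qt}(\xi-\xi_q^*).
\end{equation}
We suppose that some $\cV_q$ is nonzero. Otherwise $z\equiv0$, and the
stability and recurrence properties below are trivial.

\section{Stability under Training Workloads: Deterministic Switching}
\label{sec:train}
Training workloads are modeled by an average dwell-time timer $\tau$ with
parameters $N_0\ge1$ and $\tau_d>0$. The state $x=(\xi,q,\tau)$ belongs to
$C:=\bigcup_q\cC_q\times\{q\}\times[0,N_0]$. It may flow in $C$ according to
\begin{subequations}\label{eq:H}
\begin{equation}
\dot\xi=\Pi_q^{\rm diff}(A_q\xi+b_q),\quad \dot q=0,\quad
\dot\tau\in[0,1/\tau_d],
\end{equation}
and it may jump from $D:=\{x\in C:\tau\ge1\}$ according to
\begin{equation}
x^+\in\{(\Pi_r(\xi),r,\tau-1):r\in\cQ\setminus\{q\}\}.
\end{equation}
\end{subequations}
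The stability hypothesis is \cite[Assumption~4]{source}.

\begin{assump}\label{as:lyap}
For every $q$ there are symmetric matrices $P_q,M_q$, positive definite on
$\cV_q$, with $B_q^\top P_q+P_qB_q\preceq-M_q$ on $\cV_q$.
\end{assump}

Equip $\cV_q$ with the norm $\|z\|_q:=(z^\top P_qz)^{1/2}$. As $q$ ranges over
$\cQ$ and $z$ over the Euclidean unit vectors of $\cV_q$, let $\pl$ and $\pu$
be the least and greatest values of $z^\top P_qz$, and let $\underline m$ be
the least value of $z^\top M_qz$. The constants of~\cite{source} are
\[
\lambda:=\frac{\underline m}{\pu},\quad
\gamma:=\frac{\pu}{\pl}\max_q|L_q|^2,\quad
\alpha:=\max_{q,r}\|\Delta_{q,r}\|_r^2 .
\]
Along flows, $\frac{d}{dt}\|z\|_q^2\le-\underline m|z|^2\le-\lambda\|z\|_q^2$.
Also, $\|L_rz\|_r^2\le\pu|L_r|^2|z|^2\le\gamma\|z\|_q^2$. Thus, for
$z\in\cV_q$ and $s\ge0$,
\begin{equation}\label{eq:basic}
\|e^{B_qs}z\|_q\le e^{-\lambda s/2}\|z\|_q,\quad
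\|L_rz\|_r\le\sqrt\gamma\,\|z\|_q .
\end{equation}
Both theorems of this section rest on these two inequalities.

\subsection{Ultimate Boundedness under Average Dwell Time}
The first result contains \cite[Thm.~1]{source}, where $|z|$ appears as the
distance from $(z,q,\tau)$ to $\{0\}\times\cQ\times[0,N_0]$. It is proved in
Appendix~\ref{app:train}.

\begin{thm}\label{thm:adt}
Let Assumptions~\ref{as:reg} and~\ref{as:lyap} hold. Take
$\mu>\max\{0,\ln\gamma\}$, $0<\theta<e^\mu/\gamma-1$, and
$\tau_d>\mu/\lambda$. Put $\kappa:=(1+\theta)\gamma e^{-\mu}$ and
$\eta:=\min\{\lambda-\mu/\tau_d,-\ln\kappa\}$. Along every solution
of~\eqref{eq:H},
\begin{equation}\label{eq:adt}
|z(t,j)|\le\sqrt{e^{\mu N_0}\pu/\pl}\;e^{-\eta(t+j)/2}|z(0,0)|+\nu_*,
\end{equation}
where
\begin{equation}\label{eq:nu}
\nu_*:=\frac{\sqrt{e^{\mu N_0}\alpha/\pl}}{e^{\mu/2}-\sqrt\gamma}
\le\sqrt{\frac{e^{\mu N_0}(1+1/\theta)\,\alpha}
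{\pl\,(e^\mu-(1+\theta)\gamma)}} .
\end{equation}
\end{thm}

\begin{rem}
The right side of~\eqref{eq:nu} is the residual $\nu(\alpha)$ of~\cite{source}.
There, $\theta$ is needed to absorb the cross term in
$\|L_rz+\Delta_{q,r}\|_r^2$. A norm produces no cross term, and we keep
$\theta$ only to match the original statement.
\end{rem}

\subsection{Limiting Behavior under Slow Switching}
Now let $N_0=1$, so that every jump takes the timer from $1$ to $0$. The set
studied in \cite[Thm.~2]{source} is
\begin{align}
\cA:={}&\bigcup_{q}\{\xi_q^*\}\times\{q\}\times[0,1]\notag\\
&\cup\bigcup_{q\ne r}
\overline{\{\Theta_r^t(\Pi_r(\xi_q^*)):t\ge0\}}\times\{r\}\times\{0\}.
\label{eq:A}
\end{align}
Collect the transition orbits that lead to the equilibrium of mode $q$ in the
set
\[
Y_q:=\{0\}\cup\{e^{B_qs}\Delta_{r,q}:s\ge0,\ r\ne q\}\subset\cV_q .
\]
By~\eqref{eq:basic} these orbits converge to $0$, so $Y_q$ is compact.
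By~\eqref{eq:theta}, $\cA$ is then the compact set
\begin{equation}\label{eq:A2}
\cA=\{x\in C:\ z\in Y_q,\ \ \tau z=0\}.
\end{equation}
Our Lyapunov function has one term for each condition in~\eqref{eq:A2}:
\begin{equation}\label{eq:W}
\boxed{\,W(x):=\min_{z'\in Y_q}\|z-z'\|_q+2\sqrt\gamma\,\tau\|z\|_q\,}
\end{equation}
It yields the central result of the paper, proved in
Appendix~\ref{app:train}.

\begin{thm}\label{thm:slow}
Let $N_0=1$, and let Assumptions~\ref{as:reg} and~\ref{as:lyap} hold. Put
$\tau^*:=8\sqrt\gamma/\lambda$, $c:=\min\{\lambda/4,\ln2\}$, and
\[
\varphi(s):=\frac{s}{\sqrt{\pl}}+
\Bigl(\frac{s}{2\sqrt{\gamma\pl}}\Bigr)^{1/2}.
\]
There is $c_0>0$, independent of $\tau_d$, such that for all
$\tau_d\ge\tau^*$, every solution of~\eqref{eq:H} satisfies
\begin{equation}\label{eq:slow}
|x(t,j)|_{\cA}\le\varphi\bigl(c_0e^{-c(t+j)}|x(0,0)|_{\cA}\bigr)
+\varphi\Bigl(\frac{\tau^*\sqrt\alpha}{\tau_d}\Bigr)
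\end{equation}
on its domain. In particular, $\cA$ is SGPAS as $1/\tau_d\to0^+$.
\end{thm}

\begin{rem}
A switch places the state within $\sqrt\gamma\|z\|_q$ of a transition orbit of
the new mode. Just before the switch, the second term of $W$ equals twice this
amount, and the reset of the timer erases that term. So every switch at least
halves $W$. Between switches both distances contract, and the only source of
growth is the timer, whose speed is at most $1/\tau_d$.
\end{rem}

\begin{rem}
The identification of $\cA$ as an $\Omega$-limit set, which is a step of the
proof in~\cite{source}, now follows as a consequence. For the frozen timer
$\dot\tau=0$, our proof gives~\eqref{eq:slow} without its last term. Hence
$\cA$ contains every limit of points $x_i(t_i,j_i)$ with $t_i+j_i\to\infty$ and
$x_i(0,0)$ in a compact set $X\subset C$. Conversely, suppose that $X$ contains
all points $(\xi_q^*,q,\tau)$. Each point of $\cA$ is then reached at
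arbitrarily late times, by waiting at an equilibrium and switching at most
once. Thus $\Omega(X)=\cA$.
\end{rem}

\begin{ex}
Take the system of \cite[Example~2]{source} and write $\zeta=\xi_1+i\xi_2$.
Mode 1 is $\dot\zeta=(-1+2i)\zeta$ with $\xi_3=0$. Mode 2 is
$\dot\zeta=(-1-3i)(\zeta-1)$ with $\xi_3=1$. Switches preserve $\zeta$. The
sets $Y_1$ and $Y_2$ are the closures of the spirals $e^{(-1+2i)s}$ and
$-e^{(-1-3i)s}$, $s\ge0$. With $P_q=I$ and $M_q=2I$ we have $\lambda=2$ and
$\pl=\gamma=\alpha=1$. For every $\tau_d\ge4$ and every initial condition,
Theorem~\ref{thm:slow} bounds the limiting distance to $\cA$ by
$4/\tau_d+\sqrt{2/\tau_d}$.
\end{ex}

\section{Stability under Inference Workloads: Random Switching}\label{sec:inf}
\subsection{Random Modes and Timer Resets}
For inference workloads, fix $N_0,\tau_d>0$. The i.i.d.\ inputs are copies of a
random pair $v=(\hat q,\hat\tau)\in\cQ\times[0,N_0]$, which selects the next
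mode and the next timer value. Its law is arbitrary, so the truncated
distributions of~\cite{source} are included. The state $y=(z,q,\tau)$ may flow
in $C:=\bigcup_q\cV_q\times\{q\}\times[0,N_0]$ and jump from
$D:=\{y\in C:\tau=0\}$ according to
\begin{subequations}\label{eq:S}
\begin{gather}
\dot z=B_qz,\quad\dot q=0,\quad\dot\tau\in[-1/\tau_d,0],\\
y^+=G(y,v):=(L_{\hat q}z+\Delta_{q,\hat q},\,\hat q,\,\hat\tau).
\end{gather}
\end{subequations}
For $\mu>0$, let
$\pi_r:=\mathbb E[e^{-\mu\hat\tau/N_0}\mathbf 1_{\{\hat q=r\}}]$. This is the
weight written $p_r\tilde I_r(\mu)$ in~\cite{source}. In place of
Assumption~\ref{as:lyap} we use \cite[Assumption~5]{source}.

\begin{assump}\label{as:sto}
There are $\mu,\theta>0$, $\kappa^\star\in(0,1)$, and symmetric matrices
$P_q,M_q$, positive definite on $\cV_q$, such that on every $\cV_q$,
\begin{align}
B_q^\top P_q+P_qB_q+\frac{\mu}{\tau_dN_0}P_q&\preceq-M_q,\label{eq:lmi1}\\
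(1+\theta)\sum_r\pi_rL_r^\top P_rL_r&\preceq\kappa^\star P_q.\label{eq:lmi2}
\end{align}
\end{assump}

Define $\|\cdot\|_q$, $\pl$, $\pu$, and $\lambda$ from these matrices as before,
and set
\begin{gather*}
\alpha_\Gamma:=\max_q\sum_r\pi_r\|\Delta_{q,r}\|_r^2,\\
k_*:=\sqrt{\frac{\kappa^\star}{1+\theta}},\qquad
R_*:=\frac{\sqrt{\alpha_\Gamma/\pl}}{1-k_*}.
\end{gather*}

\subsection{Global Recurrence}
The last result contains \cite[Thm.~3]{source} and is proved in
Appendix~\ref{app:inf}.

\begin{thm}\label{thm:rec}
Let Assumptions~\ref{as:reg} and~\ref{as:sto} hold, and let $R>R_*$. Then
$\cO:=\{y\in C:|z|<R\}$ is UGR for~\eqref{eq:S}. More precisely, there is
$a>0$ such that, for every random solution and every $s\ge0$, the probability
of avoiding $\cO$ up to time $s$ is at most
\begin{equation}\label{eq:tail}
\sqrt{e^{\mu}\pu/\pl}\;\frac{|z(0,0)|}{R}\,e^{-a(s-1)} .
\end{equation}
Moreover, $R_*\le e^{-\mu/2}R_0$, where
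\[
R_0:=\sqrt{\frac{(1+1/\theta)\,\alpha_\Gamma}
{e^{-\mu}\pl\,(1-\kappa^\star)}} .
\]
\end{thm}

\begin{rem}
The number $R_0$ is the radius $r(\alpha_\Gamma(\mu))$ of~\cite{source}. The
theorem stated there is the UGR assertion for $R=R_0+\varepsilon$ with
$\varepsilon>0$. The factor $e^{-\mu/2}$ is gained because the jump estimate
is needed only at $\tau=0$, where the timer weight equals one.
\end{rem}

\section{Conclusion}\label{sec:concl}
Under their original hypotheses, the three stability theorems of~\cite{source}
follow from elementary estimates on distances in the norms of the individual
modes. For slow switching, the function~\eqref{eq:W} takes the place of the
limit-set and robustness arguments and gives a global, quantitative bound. We
have not tried to optimize the threshold $\tau^*$ or the residual
in~\eqref{eq:slow}. Sharper constants and time-varying loads, as considered
in~\cite{abdelgalil}, are natural topics for further work.

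\appendices

\section{Auxiliary Lemmas}\label{app:aux}
Both lemmas are standard. The first is the argument of
\cite[Prop.~2]{dellarossa}, applied to a single mode.

\begin{lem}\label{lem:dist}
Let Assumptions~\ref{as:reg} and~\ref{as:lyap} hold. Let $Y\subset\cV_q$ be
nonempty and compact, with $e^{B_qs}Y\subset Y$ for all $s\ge0$. Along
$\dot z=B_qz$ in $\cV_q$, the distance $h:=\min_{z'\in Y}\|z-z'\|_q$ is locally
Lipschitz in time and satisfies $\dot h\le-\frac\lambda2h$. In particular,
taking $Y=\{0\}$, this holds for $\|z\|_q$.
\end{lem}
\begin{proof}
A distance function is Lipschitz, and $z$ is smooth in time. If $z'\in Y$ is
nearest to $z(t)$, then $e^{B_qs}z'\in Y$, and~\eqref{eq:basic} gives
\[
h(t+s)\le\|e^{B_qs}(z(t)-z')\|_q\le e^{-\lambda s/2}h(t).
\]
Subtract $h(t)$, divide by $s$, and let $s\to0^+$.
\end{proof}

\begin{lem}\label{lem:comp}
Let $\rho>0$, $0<k<1$, and $w\ge0$. Let $U$ be a real function on a hybrid time
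domain, locally absolutely continuous in $t$. If $\dot U\le-\rho(U-w)$ during
flows and $U^+-w\le k(U-w)$ at jumps, then
$U(t,j)\le e^{-\rho t}k^jU(0,0)+w$.
\end{lem}
\begin{proof}
The quantity $e^{\rho t}k^{-j}(U-w)$ increases neither during flows nor at
jumps, and its initial value is at most $U(0,0)$.
\end{proof}

The next inequality serves only to compare our constants with those
of~\cite{source}. Let $k\ge0$ and $\theta>0$ satisfy $(1+\theta)k^2<1$. Young's
inequality gives $1=(k+(1-k))^2\le(1+\theta)k^2+(1+1/\theta)(1-k)^2$, that is,
\begin{equation}\label{eq:young}
\frac1{(1-k)^2}\le\frac{1+1/\theta}{1-(1+\theta)k^2}.
\end{equation}

\section{Proofs for Deterministic Switching}\label{app:train}
\subsection{Proof of Theorem~\ref{thm:adt}}
Put $U:=e^{\mu\tau/2}\|z\|_q$, $k:=e^{-\mu/2}\sqrt\gamma$, and
$w:=\sqrt{\pl}\,\nu_*$. During flows, Lemma~\ref{lem:dist} gives
\[
\dot U\le-\tfrac12(\lambda-\mu/\tau_d)U\le-\tfrac\eta2(U-w).
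\]
At a jump, \eqref{eq:z}, \eqref{eq:basic}, and $\tau\le N_0$ give
\[
U^+\le e^{\mu(\tau-1)/2}\bigl(\sqrt\gamma\|z\|_q+\sqrt\alpha\bigr)
\le kU+(1-k)w,
\]
since $(1-k)w=e^{\mu(N_0-1)/2}\sqrt\alpha$. As
$k\le\sqrt\kappa\le e^{-\eta/2}$, Lemma~\ref{lem:comp} yields
$U(t,j)\le e^{-\eta(t+j)/2}U(0,0)+w$. Now~\eqref{eq:adt} follows from
$\sqrt{\pl}\,|z|\le U\le\sqrt{e^{\mu N_0}\pu}\,|z|$. To obtain~\eqref{eq:nu},
multiply~\eqref{eq:young} by $e^{\mu(N_0-1)}\alpha/\pl$ and take square roots.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:slow}}
Write $W=h+K\tau u$, where
\[
h:=\min_{z'\in Y_q}\|z-z'\|_q,\quad u:=\|z\|_q,\quad K:=2\sqrt\gamma .
\]
The set $Y_q$ contains $0$ and is mapped into itself by $e^{B_qs}$ for $s\ge0$.
By~\eqref{eq:basic}, each $z'\in Y_q$ has $\|z'\|_q\le\sqrt\alpha$. Hence
$h\le u\le h+\sqrt\alpha$.

\smallskip\noindent\emph{Jumps.}
At a switch from $q$ to $r$ we have $\tau=1$ and $\tau^+=0$. Since
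$\Delta_{q,r}\in Y_r$,
\[
W^+=h^+\le\|z^+-\Delta_{q,r}\|_r=\|L_rz\|_r\le\sqrt\gamma\,u\le\tfrac12W .
\]

\noindent\emph{Flows.}
Put $w:=\tau^*\sqrt\alpha/\tau_d$. Lemma~\ref{lem:dist} applies to both $h$
and $u$. Using $u\le W+\sqrt\alpha$ and $K/\tau_d\le\lambda/4$, we get
\[
\dot W\le-\frac\lambda2W+\frac K{\tau_d}u
\le-\frac\lambda4W+\frac{K\sqrt\alpha}{\tau_d}=-\frac\lambda4(W-w).
\]
Lemma~\ref{lem:comp}, with $\rho=\lambda/4$ and $k=1/2$, now gives
\begin{equation}\label{eq:decay}
W(x(t,j))\le e^{-c(t+j)}W(x(0,0))+w .
\end{equation}
It remains to compare $W(x)$ with $|x|_{\cA}$ for $x\in C$.

\smallskip\noindent\emph{Lower bound.}
By~\eqref{eq:A2}, we can move $x$ into $\cA$ by replacing $z$ with $0$. We can
also do so by replacing $z$ with a nearest point of $Y_q$ and $\tau$ with $0$.
Therefore
\begin{equation}\label{eq:low}
|x|_{\cA}\le\frac h{\sqrt{\pl}}+\min\Bigl\{\frac u{\sqrt{\pl}},\tau\Bigr\}
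\le\varphi(W(x)).
\end{equation}
The last step bounds the minimum by the geometric mean and uses $h\le W$ and
$\tau u\le W/K$.

\smallskip\noindent\emph{Upper bound.}
Let $x'=(\xi',q',\tau')\in\cA$ be nearest to $x$, and put $\delta:=|x-x'|$. If
$q'=q$, then $z':=\xi'-\xi_q^*$ lies in $Y_q$ and $\tau'z'=0$. Thus
$h\le\sqrt{\pu}\,\delta$ and
\[
\tau u=\|\tau(z-z')+(\tau-\tau')z'\|_q\le(\sqrt{\pu}+\sqrt\alpha)\,\delta .
\]
If $q'\ne q$, then $\delta\ge1$. Since $(\xi_q^*,q,0)\in\cA$, we have
$|z|\le\delta+\diam\cA\le(1+\diam\cA)\delta$, while
$W\le(1+K)\sqrt{\pu}\,|z|$. In both cases
\begin{equation}\label{eq:up}
W(x)\le c_0|x|_{\cA},
\end{equation}
where $c_0:=(1+K)\sqrt{\pu}\,(1+\diam\cA)+K\sqrt\alpha$.

\smallskip
Because $\varphi$ is increasing and subadditive,
\eqref{eq:decay}--\eqref{eq:up} give~\eqref{eq:slow}. The function
$\beta(\delta,s):=\varphi(c_0e^{-cs}\delta)$ is of class $\mathcal{KL}$ and
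does not depend on $\tau_d$, and $\varphi(w)\to0$ as $\tau_d\to\infty$. Hence
$\cA$ is SGPAS. \hfill$\blacksquare$

\section{Proof for Random Switching}\label{app:inf}
We use Ville's maximal inequality~\cite{ville}: a nonnegative supermartingale
$(Z_j)_{j\ge0}$ satisfies $\mathbb P[\sup_jZ_j\ge b]\le\mathbb E[Z_0]/b$ for
every $b>0$.

\smallskip\noindent\textbf{Proof of Theorem~\ref{thm:rec}:}
Put $U(y):=e^{-\mu\tau/(2N_0)}\|z\|_q$. Since $R>R_*$, we can choose
$a\in(0,\lambda/2]$ with
\[
k_*+(1-k_*)R_*/R\le e^{-a}.
\]

\noindent\emph{Flows.}
By~\eqref{eq:lmi1},
$\frac d{dt}U^2\le-e^{-\mu\tau/N_0}z^\top M_qz\le-\lambda U^2$. Hence $e^{at}U$
does not increase during flows.

\smallskip\noindent\emph{Jumps.}
For $y\in D$ we have $U(y)=\|z\|_q$. The Cauchy--Schwarz and Minkowski
inequalities, followed by~\eqref{eq:lmi2}, give
\begin{align*}
\mathbb E[U(G(y,v))]
&\le\Bigl(\sum_r\pi_r\|L_rz+\Delta_{q,r}\|_r^2\Bigr)^{1/2}\\
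&\le k_*U(y)+\sqrt{\alpha_\Gamma}.
\end{align*}
If also $y\notin\cO$, then $U(y)\ge\sqrt{\pl}\,R$. Since
$\sqrt{\alpha_\Gamma}=(1-k_*)\sqrt{\pl}\,R_*$, it follows that
\begin{equation}\label{eq:drift}
\mathbb E[U(G(y,v))]\le e^{-a}U(y),\qquad y\in D\setminus\cO .
\end{equation}

\noindent\emph{A supermartingale.}
Fix a random solution $y$. Let $t_j$ be the time of its $j$th jump, with
$t_0:=0$. Let $H_j$ be the event that at least $j$ jumps occur and that the
first $j$ of them start outside $\cO$. Define
\[
Z_j:=e^{a(t_j+j)}U(y(t_j,j))\ \text{ on }H_j,\qquad Z_j:=0\ \text{ otherwise}.
\]
Let $H_j'\subset H_j$ be the event that, in addition, the interval
$\{t:(t,j)\in\dom y\}$ has a largest element $t'$ and
$y':=y(t',j)\in D\setminus\cO$. Then
\[
Z_{j+1}\le\mathbf 1_{H_j'}\,e^{a(t'+j+1)}U(G(y',v_{j+1})).
\]
By causality, $Z_j$, $H_j'$, and the pair $(t',y')$ on $H_j'$ are
$\cF_j$-measurable, whereas $v_{j+1}$ is independent of $\cF_j$.
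So~\eqref{eq:drift} and the flow estimate give
\[
\mathbb E[Z_{j+1}\mid\cF_j]\le\mathbf 1_{H_j'}\,e^{a(t'+j)}U(y')\le Z_j .
\]
Thus $(Z_j)$ is a nonnegative supermartingale, and
$Z_0\le\sqrt{\pu}\,|z(0,0)|$.

\smallskip\noindent\emph{The tail bound.}
Suppose that a sample path avoids $\cO$ up to time $s$. The sum $t+j$ starts at
zero, varies continuously during flows, and grows by one at jumps. Hence some
$(t,j)\in\dom y$ has $s-1\le t+j\le s$. The state lies outside $\cO$ at this
point and at all earlier ones. So $H_j$ occurs, and
\[
Z_j\ge e^{a(t+j)}U(y(t,j))\ge e^{a(s-1)}e^{-\mu/2}\sqrt{\pl}\,R .
\]
Ville's inequality now gives~\eqref{eq:tail}, which implies that $\cO$ is UGR.
Finally, \eqref{eq:young} with $k=k_*$, multiplied by $\alpha_\Gamma/\pl$,
reads $R_*^2\le e^{-\mu}R_0^2$. \hfill$\blacksquare$

\end{document}
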